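\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Convergence of the Variational Bayesian Adaptive Metropolis Algorithm Without Kalman Filter Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variational Bayesian adaptive Metropolis (VBAM) algorithm of Mbalawata, S\"arkk\"a, Vihola and Haario learns its proposal covariance with a noise adaptive Kalman filter. Its strong law of large numbers was derived from the stability of the filter, the convergence of a variational iteration, and a general limit theorem for adaptive Markov chain Monte Carlo. A short, self-contained proof that uses none of these is given. The proposal covariance can shrink only slowly, and therefore the total change of the proposal distribution is controlled by a telescoping sum of log-determinants. The proof also shows that the observability and controllability assumptions of the original theorem are unnecessary.
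\end{abstract}

\end{frontmatter}

\section{Introduction}

An adaptive Markov chain Monte Carlo (MCMC) method uses its past samples to tune its proposal distribution. The samples then no longer form a Markov chain, and the convergence of their averages needs its own proof. Such a proof usually shows that every proposal in use mixes well and that the proposal changes slowly.

In the variational Bayesian adaptive Metropolis (VBAM) algorithm of Mbalawata et al.~\cite{MSVH}, slow change is the difficult part. The proposal covariance is produced by the variational Bayesian adaptive Kalman filter (VB-AKF) \cite{SN,SH}, and its increments involve the mean and the covariance of the filter state. To bound each increment, one has to show that a time-varying Kalman filter is stable.

In this article, we prove the strong law of large numbers for VBAM \cite[Theorem~1]{MSVH} without bounding the individual increments. Whatever the filter does, its contribution to the proposal covariance is positive semidefinite, so the covariance can shrink only by a factor close to one in a single step. The algorithm also keeps the covariance bounded. Its total growth is thus limited by its total shrinkage, and it changes slowly \emph{on average}. This is enough for the strong law.

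Section~\ref{sec:review} discusses the earlier proofs and the ideas we borrow. Section~\ref{sec:alg} specifies the algorithm, and Section~\ref{sec:proof} contains the theorem and its complete proof. Section~\ref{sec:disc} compares the old and new arguments.

\section{Convergence Proofs for Adaptive Markov Chain Monte Carlo Methods}\label{sec:review}

Haario et al.~\cite{HST} proved a strong law for the adaptive Metropolis algorithm by combining a uniform minorization with mixingale theory. Andrieu and Moulines~\cite{AM} introduced a martingale decomposition based on the Poisson equation, which was developed further by Fort et al.~\cite{FMP}. Roberts and Rosenthal~\cite{RR} obtained a weak law by coupling the sampler, for a fixed number of steps, with a chain whose kernel is frozen.

The proof for VBAM in \cite{MSVH} has four stages (we use the numbering of the arXiv version). Lemma~6 there bounds the filter by the stability theory in Jazwinski~\cite[Chapter~7]{Jaz}, under uniform complete observability and controllability. Theorem~7 treats the convergence of the variational iteration. Lemmas~8 and~9 bound each increment of the covariance and, through \cite[Proposition~26]{Vih}, of the transition kernel. Finally, \cite[Corollary~2.8]{FMP} gives the strong law.

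The closest later work is that of Laitinen and Vihola~\cite{LV}, who give an elementary treatment of the Poisson equation method for uniformly ergodic kernels. They show that it suffices for the changes of the kernel to tend to zero on average, which they call \emph{waning adaptation}. Their Theorem~9 can replace the last stage above, and this gives the simplest earlier proof that we know of. It still needs the stability of the filter, because their criterion for recursive updates \cite[Lemma~16]{LV} asks for bounds on the increments.

Our contribution is the direct derivation of waning adaptation from a one-sided matrix inequality, in Lemmas~\ref{lem:shrink} and~\ref{lem:total}. Telescoping log-determinants are a familiar device in recursive least squares; see Lai and Wei~\cite{LW}. The remaining steps adapt known ideas. Lemma~\ref{lem:mix} is the standard minorization argument, as in \cite{HST}. The final step is a finite version of the decomposition in \cite{AM,LV}, which, like \cite{RR}, uses only a fixed number of steps of each kernel.

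\section{Adaptive Metropolis Algorithm with VB-AKF Covariance Update}\label{sec:alg}

We recall the algorithm of \cite{MSVH}, starting with the filter. For symmetric matrices, $U\le V$ means that $V-U$ is positive semidefinite, and $U<V$ that it is positive definite.

\subsection{Covariance Update}

The filter is built on a linear state space model with dynamic matrices $A_k$, process noise covariances $Q_k\ge0$ and measurement matrices $H_k$. It carries a state mean $m_k$, a state covariance $P_k$ and a $d\times d$ noise covariance $\Sigma_k$. It starts from $m_0$, $P_0\ge0$, $\Sigma_0>0$ and $\nu_0>d+1$; the last condition says that the inverse Wishart prior for the noise covariance has a mean. VBAM uses the filter without forgetting ($\rho=1$ and $B=I$ in \cite{MSVH}), so that step $k$ has the weight
\[
 a_k=\frac{1}{\nu_0+k-d-1}\in(0,1).
\]
Given the sample $\theta_k\in\R^d$, the filter sets
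\[
 m^-=A_{k-1}m_{k-1},\qquad P^-=A_{k-1}P_{k-1}A_{k-1}^T+Q_{k-1},\qquad \Sigma=\Sigma_{k-1},
\]
and then repeats the assignments
\begin{align}
 S&\leftarrow H_kP^-H_k^T+\Sigma,\qquad K\leftarrow P^-H_k^TS^{-1},\label{eq:gain}\\
 m&\leftarrow m^-+K(\theta_k-H_km^-),\qquad P\leftarrow P^--KSK^T,\label{eq:state}\\
 \Sigma&\leftarrow(1-a_k)\Sigma_{k-1}
   +a_k\bigl[H_kPH_k^T+(\theta_k-H_km)(\theta_k-H_km)^T\bigr].\label{eq:sigma}
\end{align}
Its output $(m,P,\Sigma)$ is taken after any positive number of passes, or in the limit if the iteration is run to convergence.

\subsection{Variational Bayesian Adaptive Metropolis Algorithm}

Let $\pi$ be the target probability density on $\R^d$. For a matrix $C>0$, the proposal increment has the probability density
\begin{equation}\label{eq:q}
 q_C(z)=(\det C)^{-1/2}\,g(z^TC^{-1}z),
\end{equation}
where $g$ is a fixed positive, non-increasing function. This includes both choices in \cite{MSVH}: the Gaussian, $g(t)\propto e^{-t/2}$, and Student's $t$ with $s$ degrees of freedom, $g(t)\propto(1+t/s)^{-(s+d)/2}$. The acceptance probability is $\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}$. If $\pi(x)=0$, we read it as $1$ when $\pi(y)>0$ and as $0$ otherwise.

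Algorithm~\ref{alg:vbam} also uses constants $0<\mu_1\le\mu_2<\infty$, $\delta_\lambda\in(0,1]$ and $\overline\alpha\in(0,1)$, and gains $\gamma_k\ge0$. The variant without scale adaptation is the case $\gamma_k\equiv0$.

\begin{algorithm}[H]
\caption{The VBAM algorithm of \cite{MSVH}}\label{alg:vbam}
Initialize the filter, $\theta_0\in\R^d$ and $\lambda_0\in[\delta_\lambda,\delta_\lambda^{-1}]$. Write $C_k=\lambda_k\Sigma_k$. For $k=1,2,\ldots$
\begin{enumerate}
\item Draw $\theta_*$ from $q_{C_{k-1}}(\,\cdot-\theta_{k-1})$. With probability $\alpha_k=\alpha(\theta_{k-1},\theta_*)$ put $\theta_k=\theta_*$, and otherwise put $\theta_k=\theta_{k-1}$.
\item Compute the filter output $(m,P,\Sigma)$. If $\mu_1I<\Sigma<\mu_2I$, take it as $(m_k,P_k,\Sigma_k)$. Otherwise keep $\Sigma_k=\Sigma_{k-1}$, and obtain $(m_k,P_k)$ from \eqref{eq:gain}--\eqref{eq:state} with $\Sigma=\Sigma_{k-1}$.
\item Let $\lambda_k$ be the point of $[\delta_\lambda,\delta_\lambda^{-1}]$ nearest to $\lambda_{k-1}e^{\gamma_k(\alpha_k-\overline\alpha)}$.
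\end{enumerate}
\end{algorithm}

Each $\Sigma_k$ either equals $\Sigma_0$ or has passed the check in step~2. Hence there are constants $0<c_1\le c_2<\infty$ such that
\begin{equation}\label{eq:bounds}
 c_1I\le C_k\le c_2I\qquad\text{for all }k\ge0.
\end{equation}

\section{Proof of Convergence of VBAM}\label{sec:proof}

The following result is Theorem~1 of \cite{MSVH} with the assumptions of uniform complete observability and controllability removed.

\begin{theorem}\label{th:slln}
Let $\pi$ be a bounded probability density with bounded support, and let $\sum_{k\ge1}\gamma_k/k<\infty$. Then, for every state space model and every bounded measurable function $f$, the VBAM samples satisfy
\[
 \frac1n\sum_{k=1}^nf(\theta_k)\xrightarrow{\text{a.s.}}
 \pi(f):=\int_{\R^d}f(x)\,\pi(x)\,\ud x.
\]
\end{theorem}

We first fix notation and prove three lemmas, each of which holds along every run of the algorithm. Let $X$ be a ball containing $\theta_0$ and the support of $\pi$. All samples lie in $X$. We write $\|\cdot\|$ for the supremum norm of bounded measurable functions on $X$, and also for the induced operator norm. The Metropolis kernel with proposal $q_{C_k}$ is
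\begin{equation}\label{eq:kernel}
 \Pi_kh(x)=h(x)+\int_X\bigl(h(y)-h(x)\bigr)\,\alpha(x,y)\,q_{C_k}(y-x)\,\ud y.
\end{equation}
Given the $\sigma$-field $\mathcal F_k$ generated by the first $k$ steps, $\theta_{k+1}$ has the law $\Pi_k(\theta_k,\cdot)$.

The first lemma says that the proposal shrinks slowly. It is the only place where the filter appears.

\begin{lemma}\label{lem:shrink}
Let $\varepsilon_k=\gamma_k-\log(1-a_k)>0$. Then $C_k\ge e^{-\varepsilon_k}C_{k-1}$ for all $k\ge1$, and $\sum_{k=1}^n\varepsilon_k=o(n)$.
\end{lemma}

\begin{proof}
Suppose that $P_{k-1}\ge0$, so that $P^-\ge0$. If a pass through \eqref{eq:gain}--\eqref{eq:sigma} starts with $\Sigma>0$, then $S>0$, and $KS=P^-H_k^T$ gives
\[
 P=(I-KH_k)P^-(I-KH_k)^T+K\Sigma K^T\ge0.
\]
The bracket in \eqref{eq:sigma} is then positive semidefinite, so the pass ends with $\Sigma\ge(1-a_k)\Sigma_{k-1}>0$. By induction on the passes and on $k$, both outcomes of step~2 satisfy
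\[
 P_k\ge0\qquad\text{and}\qquad\Sigma_k\ge(1-a_k)\Sigma_{k-1};
\]
these inequalities also survive a limit of passes. Next, $\lambda_k$ lies between $\lambda_{k-1}$ and $\lambda_{k-1}e^{\gamma_k(\alpha_k-\overline\alpha)}$, so $\lambda_k\ge e^{-\gamma_k}\lambda_{k-1}$. This proves the first claim. The second holds because $a_k\to0$ and, by Kronecker's lemma, $\sum_{k=1}^n\gamma_k=o(n)$.
\end{proof}

The second lemma is the key step. It turns this one-sided inequality into a bound for the total change of the kernel.

\begin{lemma}\label{lem:total}
We have
\[
 \sum_{k=1}^n\|\Pi_k-\Pi_{k-1}\|\le2d\log\frac{c_2}{c_1}+4d\sum_{k=1}^n\varepsilon_k=o(n).
\]
\end{lemma}

\begin{proof}
Let $0<U\le V$. Since $V^{-1}\le U^{-1}$ and $g$ is non-increasing, \eqref{eq:q} gives $q_V\ge r\,q_U$ with $r=(\det U/\det V)^{1/2}\le1$. Both densities integrate to one, so
\[
 \int|q_V-q_U|=2\int(q_U-q_V)_+\le2(1-r)\le-2\log r=\log\det V-\log\det U.
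\]
The matrix $U=e^{-\varepsilon_k}C_{k-1}$ lies below both $C_k$ and $C_{k-1}$. Comparing each of them with $U$ and adding, we get
\[
 \int|q_{C_k}-q_{C_{k-1}}|\le\log\det C_k-\log\det C_{k-1}+2d\,\varepsilon_k.
\]
By \eqref{eq:kernel}, $\|\Pi_k-\Pi_{k-1}\|$ is at most twice the left-hand side. When we sum over $k$, the log-determinants telescope to $\log(\det C_n/\det C_0)$, which is at most $d\log(c_2/c_1)$ by \eqref{eq:bounds}.
\end{proof}

The third lemma says that the kernels mix at a common rate.

\begin{lemma}\label{lem:mix}
There is a constant $\kappa\in(0,1]$ such that $\|\Pi_k^jh\|\le(1-\kappa)^j\|h\|$ for all $k\ge0$, $j\ge1$ and bounded measurable $h$ with $\pi(h)=0$.
\end{lemma}

\begin{proof}
Let $R$ be the diameter of $X$. For $x,y\in X$ we have $\alpha(x,y)\ge\pi(y)/\|\pi\|$ and, by \eqref{eq:bounds}, $q_{C_k}(y-x)\ge c_2^{-d/2}g(R^2/c_1)$. With $\kappa=c_2^{-d/2}g(R^2/c_1)/\|\pi\|$, the measure $\Pi_k(x,\ud y)-\kappa\,\pi(y)\,\ud y$ is therefore non-negative, and its mass is $1-\kappa$. Integrating $h$ against it gives $\|\Pi_kh\|\le(1-\kappa)\|h\|$. The function $\pi(x)\alpha(x,y)q_{C_k}(y-x)$ is symmetric in $x$ and $y$, so \eqref{eq:kernel} gives $\pi(\Pi_kh)=\pi(h)=0$. Hence the bound can be iterated.
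\end{proof}

It remains to see that applying the current kernel to the test function does not change its long-run average.

\begin{proof}[Proof of Theorem~\ref{th:slln}]
We may assume that $\pi(f)=0$ and $\|f\|\le1$. For $j\ge0$, put
\[
 T_n^{(j)}=\frac1n\sum_{k=1}^n\Pi_k^jf(\theta_k),
\]
so that the claim is $T_n^{(0)}\to0$. Fix $j$ and write $h_k=\Pi_k^jf$. Then $\|h_k\|\le1$, and $h_k(x)$ is a measurable function of $(C_k,x)$ by \eqref{eq:kernel}. Replacing the $j$ factors one at a time shows that $\|h_{k+1}-h_k\|\le j\,\|\Pi_{k+1}-\Pi_k\|$. With $\Delta_k=h_k(\theta_{k+1})-\Pi_kh_k(\theta_k)$, we have the identity
\begin{equation}\label{eq:dec}
 n\bigl(T_n^{(j)}-T_n^{(j+1)}\bigr)
 =\sum_{k=1}^n\Delta_k+\sum_{k=1}^n(h_{k+1}-h_k)(\theta_{k+1})
  +h_1(\theta_1)-h_{n+1}(\theta_{n+1}).
\end{equation}
The last two terms are bounded, and the second sum is $o(n)$ by Lemma~\ref{lem:total}.

The first sum, $M_n$, is also $o(n)$ almost surely, by the classical argument of Rajchman. Indeed, $\Delta_k$ is $\mathcal F_{k+1}$-measurable, $|\Delta_k|\le2$ and $\mathrm E[\Delta_k\mid\mathcal F_k]=0$. The $\Delta_k$ are thus orthogonal, and $\mathrm E M_n^2\le4n$. Hence $\sum_{\ell\ge1}(M_{\ell^2}/\ell^2)^2$ has finite expectation, and $M_{\ell^2}/\ell^2\to0$ almost surely. This extends to all $n$, because $|M_n-M_{\ell^2}|\le4\ell$ for $\ell^2\le n<(\ell+1)^2$.

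Consequently, almost surely, $T_n^{(j)}-T_n^{(j+1)}\to0$ for every $j\ge0$. On this event, Lemma~\ref{lem:mix} gives, for every $j\ge1$,
\[
 \limsup_{n\to\infty}|T_n^{(0)}|=\limsup_{n\to\infty}|T_n^{(j)}|\le(1-\kappa)^j.
\]
Letting $j\to\infty$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{th:slln} covers the static model $A_k=H_k=I$, $Q_k=0$. This is the recursive least squares case that motivates the algorithm in \cite{MSVH}. The original theorem excludes it, because its controllability matrix is zero.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

We have proved the strong law of large numbers for VBAM, for Gaussian and Student proposals, with or without scale adaptation. None of the results reviewed in Section~\ref{sec:review} is used in the proof, and each of the four stages of the earlier argument has been removed or shortened:
\begin{enumerate}
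\item Kalman filter stability is not needed. The only property of the filter state that we use is $P_k\ge0$, and both $m_k$ and $P_k$ may be unbounded.
\item The variational iteration need not converge. Every pass satisfies the same inequality, so the proof applies directly to the finite number of passes used in practice.
\item The increment bounds and the Lipschitz estimate for the kernel are replaced by the pointwise inequality $q_V\ge r\,q_U$ and a telescoping sum.
\item The general limit theorem is replaced by the identity \eqref{eq:dec}, so no solution of the Poisson equation has to be constructed or perturbed.
\end{enumerate}

The argument relies on the bounds \eqref{eq:bounds}, which the algorithm enforces, and on the assumptions on $\pi$ already made in \cite{MSVH}. It does not say whether $\Sigma_k$ approaches an efficient proposal covariance, and for that question the choice of the state space model still matters.

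Mbalawata et al.\ also suggest using non-linear filters, provided that their means and covariances can be kept bounded. The proof shows that this proviso can be dropped whenever the update has the form $(1-a_k)\Sigma_{k-1}+a_kW_k$, with $W_k\ge0$ computed from the history up to step $k$, and the check in step~2 is retained.

\begin{thebibliography}{99}

\bibitem{AM} C.~Andrieu, \'E.~Moulines, On the ergodicity properties of some adaptive MCMC algorithms, Ann. Appl. Probab. 16 (2006) 1462--1505.

\bibitem{FMP} G.~Fort, E.~Moulines, P.~Priouret, Convergence of adaptive and interacting Markov chain Monte Carlo algorithms, Ann. Statist. 39 (2011) 3262--3289.

\bibitem{HST} H.~Haario, E.~Saksman, J.~Tamminen, An adaptive Metropolis algorithm, Bernoulli 7 (2001) 223--242.

\bibitem{Jaz} A.H.~Jazwinski, Stochastic Processes and Filtering Theory, Academic Press, 1970.

\bibitem{LW} T.L.~Lai, C.Z.~Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. 10 (1982) 154--166.

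\bibitem{LV} P.~Laitinen, M.~Vihola, An invitation to adaptive Markov chain Monte Carlo convergence theory, arXiv:2408.14903 (2024).

\bibitem{MSVH} I.S.~Mbalawata, S.~S\"arkk\"a, M.~Vihola, H.~Haario, Adaptive Metropolis algorithm using variational Bayesian adaptive Kalman filter, Comput. Statist. Data Anal. 83 (2015) 101--115; arXiv:1308.5875.

\bibitem{RR} G.O.~Roberts, J.S.~Rosenthal, Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms, J. Appl. Probab. 44 (2007) 458--475.

\bibitem{SH} S.~S\"arkk\"a, J.~Hartikainen, Variational Bayesian adaptation of noise covariances in non-linear Kalman filtering, arXiv:1302.0681 (2013).

\bibitem{SN} S.~S\"arkk\"a, A.~Nummenmaa, Recursive noise adaptive Kalman filtering by variational Bayesian approximations, IEEE Trans. Automat. Control 54 (2009) 596--600.

\bibitem{Vih} M.~Vihola, On the stability and ergodicity of adaptive scaling Metropolis algorithms, Stochastic Process. Appl. 121 (2011) 2839--2860.

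\end{thebibliography}

\end{document}
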